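# Putting Euclidean Coordinates on a Mixture of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well separated two of $k$ nondegenerate Gaussians must be before their separation can be expressed as a Euclidean distance. The coordinates may depend arbitrarily on all $k$ Gaussians. They must keep pairs at total variation distance at most $1/2$ within distance $1$, and put separated pairs at distance at least a sufficiently large constant. In the worst case over all dimensions, the mean separation required is $\exp((\log k)^{1/3+o(1)})$ standard deviations. The same threshold holds for the ratio of variances along a direction. For covariances in relative Frobenius norm, the threshold is only $(\log k)^{1/2+o(1)}$.

## 1 Introduction

A clustering theorem for Gaussian mixtures has to say when two components $F_i=N(\mu_i,\Sigma_i)$ and $F_j=N(\mu_j,\Sigma_j)$ count as far apart. Since the work of Dasgupta [8], the usual answer has been a Euclidean distance between parameters. Brubaker and Vempala [5] brought in affine invariance through isotropic position. Jia and Vempala [16] extended this to covariances: with the mixture in isotropic position and $w$ its smallest weight, they ask that the points $(\sqrt w\,\mu_i,\ w\Sigma_i)$ be far apart. Their identifiability proof relies on this common Euclidean structure, both for its test directions and for the triangle inequality. They raise total variation distance as a possible weaker requirement.

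Robust clustering under total variation separation was then obtained by Bakshi and Kothari [2] and by Diakonikolas, Hopkins, Kane and Karmalkar [9]. There the separation of each pair is measured in its own frame. With $\bar\Sigma=(\Sigma_i+\Sigma_j)/2$, the three kinds of separation are, up to normalization,

$$
\begin{aligned}
m_{ij}&=\|\bar\Sigma^{-1/2}(\mu_i-\mu_j)\| &&\text{(mean separation)},\\
s_{ij}&=\max_{v\ne0}\ \max\Big\{\frac{v^T\Sigma_iv}{v^T\Sigma_jv},\frac{v^T\Sigma_jv}{v^T\Sigma_iv}\Big\} &&\text{(spectral separation)},\\
f_{ij}&=\|\bar\Sigma^{-1/2}(\Sigma_i-\Sigma_j)\bar\Sigma^{-1/2}\|_F &&\text{(Frobenius separation)}.
\end{aligned}
$$

In this paper, we ask whether common coordinates had to be given up. Is there some replacement for isotropic position in which Euclidean distance detects every well-separated pair?

Call points $\phi_1,\dots,\phi_k$ of a Euclidean space **sound coordinates** for $F_1,\dots,F_k$ if

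$$d_{TV}(F_i,F_j)\le 1/2\quad\Longrightarrow\quad\|\phi_i-\phi_j\|\le1 .$$

The points may depend on the whole mixture in any way. The coordinates of [16] are sound after division by an absolute constant, because $\bar\Sigma\preceq I/w$ in isotropic position and such pairs have $m_{ij},f_{ij}=O(1)$. They can, however, miss a pair separated along a direction in which both components are much thinner than the mixture. The square roots of the densities are also sound, but they put no pair farther apart than $\sqrt2$. We want separated pairs at a large distance $\Delta$.

Two lines of earlier work bear on this question. Bourgain's embedding theorem [4], applied to the metric $\rho$ of Section 2, shows that mean or spectral separation $k^{O(\Delta)}$ suffices, as does Frobenius separation $O(\Delta\log k)$. In the other direction, several natural kernels on covariance matrices fail to be positive definite [14, 19, 21]. Those results concern particular functions of particular distances, and do not constrain arbitrary coordinates.

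Our main result locates all three thresholds. All Gaussians in this paper are nondegenerate.

**Theorem 1.** There are absolute constants $C,c,\Delta_0>0$ with the following properties.

(a) Let $k\ge3$ and $\Delta\ge1$. Any $k$ Gaussians, in any dimension, have sound coordinates in which $\|\phi_i-\phi_j\|\ge\Delta$ for every pair with

$$\max\{m_{ij},s_{ij}\}\ge \exp\big(C\Delta(\log k)^{1/3}\big)\qquad\text{or}\qquad f_{ij}\ge C\Delta\sqrt{\log k}.\tag{1}$$

(b) Let $\xi>0$ and let $k$ be sufficiently large in terms of $\xi$. For each condition below, there is a family of at most $k$ Gaussians such that, in any sound coordinates, some pair satisfying the condition has $\|\phi_i-\phi_j\|\le\Delta_0$:

1. $\Sigma_i=\Sigma_j$ and $m_{ij}\ge\exp\big(c(\log k/\log\log k)^{1/3}\big)$;
2. $s_{ij}\ge\exp\big(c(\log k/\log\log k)^{1/3}\big)$;
3. $s_{ij}\le3$ and $f_{ij}\ge(\log k)^{1/2-\xi}$.

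In the second and third families, all means are zero.

The theorem can be restated in terms of the overlap $1-d_{TV}$.

**Corollary 2.** Fix $\Delta>\Delta_0$. Let $\delta(k)$ be the supremum of those $\delta$ for which every family of at most $k$ Gaussians has sound coordinates putting all pairs of overlap at most $\delta$ at distance at least $\Delta$. Then

$$\delta(k)=\exp\Big(-\exp\big((\log k)^{1/3+o(1)}\big)\Big).$$

For families with mean zero, the corresponding value is $\exp(-(\log k)^{1+o(1)})$, and it is at least $k^{-O(\Delta^2)}$.

Polynomially small overlap is the usual scale for clustering. At that scale, centered mixtures always have Euclidean coordinates and general mixtures need not. Even a mean separation of $(\log k)^{100}$ standard deviations, between components with the same covariance, is not enough.

The same thresholds govern the grouping of components, with no reference to coordinates.

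**Corollary 3.** Let $k\geq 3$ and $0<\varepsilon\le1$. Any $k$ Gaussians have a random partition that splits each pair with $d_{TV}\le1/2$ with probability at most $\varepsilon$, and splits each pair satisfying (1) for $\Delta=1/\varepsilon$ with probability at least $3/4$. For each family in Theorem 1(b), any random partition with the first property splits some pair satisfying the stated condition with probability at most $\varepsilon\Delta_0^2$.

These results are about the geometry of separation. The upper bound uses the parameters of the components, so it is not an algorithm for clustering samples, and the lower bounds are not computational hardness results. We leave open the factor $(\log\log k)^{1/3}$ in the exponent and the factor $(\log k)^{o(1)}$ in the Frobenius threshold.

### 1.1 Approach

For the upper bound, we give each component a random sketch whose law changes little between overlapping components. The coordinates are the square roots of these laws.

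The sketch first locates the component roughly. It repeatedly recenters the mixture, observes the matrix logarithm of the component through heavy noise, and reweights the mixture by Bayes' rule. This step uses only nonpositive curvature. It combines stochastic localization [12, 11] with the barycenter argument that Wang and Izeki–Nayatani used to exclude expanders from nonpositively curved manifolds (see [13]). It leaves log-eigenvalues with sum of squares $O(\log k)$, which alone would give a mean threshold of $\exp(O(\sqrt{\log k}))$.

The cube root comes from the next step. Numbers with sum of squares $O(\log k)$ occupy only $O((\log k)^{1/3})$ unit intervals. We collapse a random neighborhood of the occupied intervals. This brings overlapping components much closer together, while changing each variance by a factor of at most $\exp(O((\log k)^{1/3}))$. One sample from the collapsed Gaussian completes the sketch.

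For the lower bounds, we take images of one Gaussian under many unitriangular maps. In dimension $n$, coordinates that change little under unit shears must also change little, on average, under one translation of length $2^n$. A family of size $\exp(O(n^3\log n))$ suffices to witness this. The proof adapts the spectral measure method of Burger [6] and Shalom [20] for relative property (T); the use of that property as an obstruction to embeddings appears in Arzhantseva and Tessera [1]. Our groups are nilpotent, so the obstruction holds only up to a finite length, which we estimate.

For Frobenius separation, we join many copies of this construction by writing a matrix of high rank redundantly as a sum of rank-one matrices. The interpolation identity we use is of the kind used in coded matrix multiplication [10].

## 2 Background and Preliminaries

**Distances between distributions.** For densities $p,q$, let $H=\|\sqrt p-\sqrt q\|_2$ and $e^{-\beta}=\int\sqrt{pq}$. The overlap is $\mathrm{ov}=\int\min(p,q)=1-d_{TV}$. We use the standard inequalities

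$$H^2/2\le d_{TV}\le H,\qquad H^2\le \mathrm{KL},\qquad 2d_{TV}^2\le\mathrm{KL},\qquad \tfrac12e^{-2\beta}\le\mathrm{ov}\le e^{-\beta}.$$

Since $H^2=2-2\int\sqrt{pq}$, it is subadditive over the stages of an experiment. That is, if the first stage has $H^2\le a$, and the second has $H^2\le b$ given any first outcome possible under both laws, then the joint laws have $H^2\le a+b$.

For two Gaussians we drop the subscripts on $m,s,f$, and write $e^{\ell_1},\dots,e^{\ell_d}$ for the eigenvalues of $\Sigma^{-1}\Sigma'$. Then

$$\beta=\frac{m^2}8+\frac12\sum_a\log\cosh\frac{\ell_a}2,\qquad f^2=\sum_a4\tanh^2\frac{\ell_a}2 .$$

From $\frac12\tanh^2x\le\log\cosh x\le x^2/2$ we get

$$\frac{m^2}8+\frac{f^2}{16}\le\beta\le\frac{m^2}8+\frac{\|\ell\|_2^2}{16}.\tag{2}$$

**Positive definite matrices.** If $A^{-1}A'$ has eigenvalues $e^{\lambda_a}$, put

$$\rho(A,A')=\|\lambda\|_2,\qquad\rho_\infty(A,A')=\|\lambda\|_\infty,\qquad J(A,A')=\sum_a4\sinh^2(\lambda_a/2).$$

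All three are invariant under congruence, and the first two are metrics. We have $\rho^2\le J$ and

$$J(A,A')=\operatorname{tr}(A^{-1}A'+A'^{-1}A-2I)\ge2\,\mathrm{KL}\big(N(0,A)\,\|\,N(0,A')\big).$$

Write $\operatorname{Log}_BA=\log(B^{-1/2}AB^{-1/2})$, so that $\|\operatorname{Log}_BA\|_F=\rho(A,B)$. We need two classical facts ([3, Chapter 6] and [17]). First,

$$\|\operatorname{Log}_BA-\operatorname{Log}_BA'\|_F\le\rho(A,A').\tag{3}$$

Second, for positive definite $A_1,\dots,A_k$ and a probability vector $w$, there is a unique positive definite $B$ with $\sum_jw_j\operatorname{Log}_BA_j=0$. This is the Karcher mean, and it is continuous in $w$.

**Lifting the mean.** Following Calvo and Oller [7], associate with $F=N(\mu,\Sigma)$ the matrix

$$\hat F=\begin{pmatrix}\Sigma+\mu\mu^T&\mu\\ \mu^T&1\end{pmatrix}.$$

Affine maps act on $\hat F$ by congruence, and $\mathrm{KL}(F\|F')=\mathrm{KL}(N(0,\hat F)\|N(0,\hat F'))$.

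**Lemma 4.** There is an absolute constant $c_0\ge1$ such that $d_{TV}(F,F')\le1/2$ implies $J(\hat F,\hat F')\le c_0^2$. Moreover, any two Gaussians satisfy

$$\max\{s,\ m^2/2\}\le e^{\rho_\infty(\hat F,\hat F')},\qquad f\le\|\ell\|_2\le\rho(\hat F,\hat F').$$

The lemmas are all proved in Section 6.

## 3 Algorithm

Fix positive definite matrices $A_1,\dots,A_k$ with $k\ge3$, and a parameter $L\ge1$. Choose an integer $T\ge1$ large enough that $\alpha=1/(TL^2)$ satisfies $\alpha\max_{j,l}\rho(A_j,A_l)^2\le1/2$.

**Algorithm 1** Sketch

Input: an index $i\in[k]$.

1. Let $w^1$ be uniform on $[k]$. For $t=1,\dots,T$:

   (a) Let $B_t$ be the Karcher mean with weights $w^t$, and put $x_j=\sqrt\alpha\operatorname{Log}_{B_t}A_j$ for all $j$.

   (b) Draw $Y_t=x_i+G_t$, where $G_t$ is a standard Gaussian in the space of symmetric matrices with the Frobenius norm.

   (c) Set $w^{t+1}_j\propto w^t_j\exp(-\|Y_t-x_j\|_F^2/2)$.

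   Then let $B=B_t$ for a uniformly random $t\in[T]$.

2. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X_i=\operatorname{Log}_BA_i$. Put $\tilde\lambda_a=\lambda_a+\zeta_a$, where the $\zeta_a$ are independent with density $L^{-1}\cos^2(\pi u/(2L))$ on $[-L,L]$.

3. Put $\Omega=\bigcup_a[\tilde\lambda_a-2L,\ \tilde\lambda_a+2L]$ and $\psi(u)=\int_0^u\mathbf 1[y\notin\Omega]\,dy$. Draw $Z\sim N(0,e^{\psi(X_i)})$.

Output: $(B,\tilde\lambda,Z)$.

The noise in Step 2 is the density of least Fisher information on an interval (see [15]). Its bounded support saves a union bound over the eigenvalues. Let $Q_i$ be the law of the output on input $i$.

**Lemma 5** (Localization). On input $i$, we have $\mathbb E\,\rho(A_i,B)^2\le4L^2\log k$.

**Lemma 6** (Stability). For all $i,j$, we have $H(Q_i,Q_j)^2\le4J(A_i,A_j)/L^2$.

**Lemma 7** (Separation). If $\rho(A_i,A_j)>16L\sqrt{\log k}$ or $\rho_\infty(A_i,A_j)\ge70L(\log k)^{1/3}$, then $d_{TV}(Q_i,Q_j)\ge3/4$.

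## 4 Shears

Let $\Gamma_n$ be the group of $(n+1)\times(n+1)$ upper triangular integer matrices with unit diagonal. A **shear** is an element

$$S_{j,x}=I+xe_j^T,$$

where $2\le j\le n+1$ and $x$ is a $0/1$ vector supported on the first $j-1$ coordinates. For $a\in\mathbb Z^n$, let $\tau_a=I+ae_{n+1}^T$, and put $z=\tau_{e_1}$. For $\eta\in\mathbb T=\mathbb R/\mathbb Z$, write $|\eta|$ for the distance to the nearest integer.

Recall the spectral theorem. If $R$ is a unitary representation of a countable abelian group and $v$ is a unit vector, there is a probability measure $\nu$ on the homomorphisms $\chi$ from the group to $\mathbb T$ such that $\langle R(g)v,v\rangle=\int e^{2\pi i\chi(g)}d\nu(\chi)$. It has the form $\nu(E)=\|P_Ev\|^2$, with orthogonal projections $P_E$ that do not depend on $v$. Hence the measures of two unit vectors $v,v'$ differ on any set by at most $2\|v-v'\|$.

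**Lemma 8.** There is an absolute constant $\delta_0\in(0,1)$ with the following property. Let $n\ge2$, let $R$ be a unitary representation of $\Gamma_n$, and let $v$ be a unit vector with $\|R(S)v-v\|\le\delta_0$ for every shear $S$. Then the spectral measure of $v$ for the group generated by $z$ satisfies

$$\nu\big(|\chi(z)|\ge8^{-n}\big)\le1/20 .$$

The next lemma turns this into a statement about finitely many points. Given a homomorphism $\Theta$ from the direct power $\Gamma_n^N$ onto a group $G$, call the image of a shear in any one factor a **move**. Let $z_a$ be the image of $z$ in the $a$-th factor. The elements $z_a$ commute.

**Lemma 9.** Let $n\ge3$ and $h\in G$. Suppose that for every $\mathcal I\subseteq[N]$ with $|\mathcal I|>N/2$ there are integers $t_a$ with

$$h=\prod_{a\in\mathcal I}z_a^{t_a},\qquad\sum_{a\in\mathcal I}|t_a|\le4^n.\tag{4}$$

Then there is a set $U\subseteq G$ with $\log|U|=O(Nn^3\log n)$ and the following property. Let $\phi$ map $U$ to a Euclidean space, with $\|\phi(g)-\phi(gS)\|\le1$ whenever $S$ is a move and $g,gS\in U$. Then some $g$ with $g,gh\in U$ has

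$$\|\phi(g)-\phi(gh)\|\le\Delta_0:=2/\delta_0 .$$

## 5 Hard Mixtures

One copy of $\Gamma_n$ gives the mean and spectral examples.

**Lemma 10.** For $n\ge3$ there is a family of $\exp(O(n^3\log n))$ Gaussians on $\mathbb R^n$ such that, in any sound coordinates, some pair with equal covariances and $m=2^n$ is within distance $\Delta_0$. The same holds for a family of centered Gaussians on $\mathbb R^{n+1}$ and a pair with $s\ge4^n$.

The Frobenius example needs an interpolation identity that survives the loss of almost half its nodes. Fix integers $p\ge1$ and $D\ge2$, and put $K=4Dp$. For $a\in[K]^p$, let $y(a)\in\mathbb R^{D^p}$ be the vector of monomials $a^\gamma$ with $\gamma\in\{0,\dots,D-1\}^p$. Let $\Pi$ be the permutation matrix with $\Pi_{\gamma\gamma'}=1$ exactly when $\gamma+\gamma'=(D-1,\dots,D-1)$.

**Lemma 11.** For every $\mathcal I\subseteq[K]^p$ with $|\mathcal I|>K^p/2$ there are integers $t_a$ with

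$$\sum_{a\in\mathcal I}t_a\,y(a)y(a)^T=(K!)^p\,\Pi,\qquad\sum_{a\in\mathcal I}|t_a|\le K^{2Kp}.$$

**Lemma 12.** There is a family of at most $\exp(C_pD^{p+4})$ centered Gaussians such that, in any sound coordinates, some pair with $s\le3$ and $f^2\ge D^p$ is within distance $\Delta_0$. Here $C_p$ depends only on $p$.

## 6 Proofs

### 6.1 Comparison of Distances

*Proof of Lemma 4.* If $d_{TV}\le1/2$, then $\beta\le\log2$. The formula for $\beta$ bounds $m$ and $\max_a|\ell_a|$, and hence also $\|\ell\|_2$, by absolute constants. In particular $\Sigma^{-1}+\Sigma'^{-1}\preceq O(1)\,\bar\Sigma^{-1}$. Therefore

$$J(\hat F,\hat F')=\sum_a4\sinh^2(\ell_a/2)+(\mu-\mu')^T(\Sigma^{-1}+\Sigma'^{-1})(\mu-\mu')=O(1).$$

Next, $\hat F'\preceq e^{\rho_\infty}\hat F$. Evaluating both quadratic forms at $(v,-\langle v,\mu\rangle)$ gives

$$v^T\Sigma'v+\langle v,\mu'-\mu\rangle^2\le e^{\rho_\infty}v^T\Sigma v\le2e^{\rho_\infty}v^T\bar\Sigma v.$$

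This and its symmetric counterpart bound $s$ and $m$.

Finally, $\Sigma^{-1}$ is the upper left block of $\hat F^{-1}$, and likewise for $F'$. By Cauchy interlacing for generalized eigenvalues, the sorted log-eigenvalues $\lambda_a$ of $\hat F^{-1}\hat F'$ satisfy $\lambda_a\ge\ell_a\ge\lambda_{a+1}$. Comparing each nonnegative $\ell_a$ with $\lambda_a$, and each negative one with $\lambda_{a+1}$, gives $\|\ell\|_2\le\|\lambda\|_2$. The bound $f\le\|\ell\|_2$ follows from $|\tanh x|\le|x|$. ∎

### 6.2 Analysis of the Sketch

*Proof of Lemma 5.* Condition on the rounds before $t$. The update rule gives

$$\frac{w^t_i}{w^{t+1}_i}=e^{-\langle G_t,x_i\rangle-\|x_i\|_F^2/2}\sum_jw^t_j\,e^{\langle G_t,x_j\rangle-\|x_j\|_F^2/2}\,e^{\langle x_i,x_j\rangle}.$$

Take logarithms and expectations, and apply Jensen's inequality to the sum:

$$\mathbb E\log\frac{w^t_i}{w^{t+1}_i}\le-\frac{\|x_i\|_F^2}2+\log\sum_jw^t_je^{\langle x_i,x_j\rangle}.$$

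By the choice of $B_t$, we have $\sum_jw^t_jx_j=0$. So $x_j=\sum_lw^t_l(x_j-x_l)$, and (3) and the choice of $\alpha$ give $\|x_j\|_F^2\le1/2$. For $j\sim w^t$, the variable $\langle x_i,x_j\rangle$ thus has mean zero and absolute value at most $\|x_i\|_F/\sqrt2$. By Hoeffding's lemma, the last logarithm is at most $\|x_i\|_F^2/4$. Hence

$$\mathbb E\log\frac{w^{t+1}_i}{w^t_i}\ge\frac\alpha4\,\rho(A_i,B_t)^2 .$$

Now average over the past and sum over $t$. The left side sums to at most $\log k$, and the right side sums to $\mathbb E\,\rho(A_i,B)^2/(4L^2)$. ∎

*Proof of Lemma 6.* Write $\rho$ and $J$ for their values at $(A_i,A_j)$. We bound $H^2$ one step at a time.

*Step 1.* The matrix $B_t$ is the same function of $Y_1,\dots,Y_{t-1}$ for every input. By the chain rule and (3), the two laws of $(Y_1,\dots,Y_T)$ have KL divergence at most $T\alpha\rho^2/2$. So the laws of $B$ have $H^2\le\rho^2/(2L^2)$.

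*Step 2.* Fix $B$, and let $\lambda,\lambda'$ be the sorted eigenvalues of $X_i,X_j$. The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/(2L)$. Shifting it by $u$ therefore moves it by at most $\pi|u|/(2L)$. By subadditivity, the Hoffman–Wielandt inequality and (3),

$$H^2\le\frac{\pi^2}{4L^2}\|\lambda-\lambda'\|_2^2\le\frac{\pi^2}{4L^2}\|X_i-X_j\|_F^2\le\frac{\pi^2\rho^2}{4L^2}.$$

*Step 3.* Fix also a value of $\tilde\lambda$ that is possible on input $i$. The function $\psi$ is $1$-Lipschitz and is constant on each interval $[\lambda_a-L,\lambda_a+L]$. So for all $a,b$,

$$|\psi(\lambda_a)-\psi(\lambda'_b)|\le\big(|\lambda_a-\lambda'_b|-L\big)_+ .$$

Let $u_a$ and $u'_b$ be orthonormal eigenvectors of $X_i$ and $X_j$. The trace formula for $J$ gives

$$J\big(e^{\psi(X_i)},e^{\psi(X_j)}\big)=\sum_{a,b}\langle u_a,u'_b\rangle^2\,4\sinh^2\frac{\psi(\lambda_a)-\psi(\lambda'_b)}2 .$$

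The same sum without $\psi$ equals $J(e^{X_i},e^{X_j})=J$. For $x\ge0$ we have $\sinh((x-L)_+/2)\le e^{-L/2}\sinh(x/2)$, so the displayed sum is at most $e^{-L}J$. Thus the laws of $Z$ have $H^2\le e^{-L}J/2\le J/(2L^2)$.

Since $\rho^2\le J$, the three bounds add up to at most $(1+\pi^2/4)J/L^2$. ∎

*Proof of Lemma 7.* By Lemma 5, on input $i$ the event $\rho(A_i,B)\le8L\sqrt{\log k}$ has probability at least $15/16$. In the first case of the lemma, these events for $i$ and $j$ are disjoint, so $d_{TV}\ge7/8$.

For the second case, write $\Lambda=(\log k)^{1/3}\ge1$. On the same event, $\sum_a\lambda_a^2\le64L^2\Lambda^3$. So at most $\Lambda$ eigenvalues lie outside $[-8L\Lambda,8L\Lambda]$. Every point of $\Omega$ is within $3L$ of an eigenvalue, and therefore

$$|\Omega|\le(16L\Lambda+6L)+6L\Lambda\le28L\Lambda .$$

Let $E$ be the set of outcomes $(B,\tilde\lambda)$ with $|\Omega|\le28L\Lambda$. We have shown that $E$ has probability at least $15/16$ on input $i$.

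On $E$, we have $|\psi(u)-u|\le28L\Lambda$ for every real $u$. Hence $\rho_\infty(e^{\psi(X)},e^X)\le28L\Lambda$ for every symmetric $X$, and

$$\rho_\infty\big(e^{\psi(X_i)},e^{\psi(X_j)}\big)\ge(70-56)L\Lambda\ge12 .$$

So in some direction, the two conditional laws of $Z$ have standard deviations in ratio at least $e^6$. Thresholding the absolute value in that direction at their geometric mean shows that their overlap is at most $e^{-6}+e^{-3}<1/16$.

Let $q_i,q_j$ be the densities of $(B,\tilde\lambda)$ with respect to a common measure. Then

$$\mathrm{ov}(Q_i,Q_j)\le\int_{E^c}q_i+\frac1{16}\int_E(q_i+q_j)\le\frac3{16}.\qquad∎$$

### 6.3 Shears

*Proof of Lemma 8.* Let $\nu$ be the spectral measure of $v$ for the group $\{\tau_a\}\cong\mathbb Z^n$. It is a measure on $\eta\in\mathbb T^n$, and we must bound $\nu(|\eta_1|\ge8^{-n})$. Put $b=2^{12}$. For $2\le j\le n$ and $x\in\{0,1\}^{j-1}$, define

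$$\theta(\eta)=\sum_{l<j}x_l\eta_l,\qquad E_{j,x}=\{\eta:\ \theta(\eta)\ne0,\ |\eta_j|\le2b|\theta(\eta)|\}.$$

We first show that these sets cover the event in question many times. Suppose $|\eta_1|\ge8^{-n}$, and let $M_j=\max_{l\le j}|\eta_l|$. This sequence is nondecreasing and $M_n/M_1\le8^n$. So $M_j>bM_{j-1}$ for at most $n/4\le(n-1)/2$ indices $j$. Thus at least half of the $j\in\{2,\dots,n\}$ have $|\eta_j|\le bM_{j-1}$.

For each such $j$, pair up the vectors $x$ by flipping a coordinate that attains $M_{j-1}$. At least one vector in each pair has $|\theta(\eta)|\ge M_{j-1}/2>0$, and then $\eta\in E_{j,x}$. Averaging over $j$ and $x$ gives

$$\nu(|\eta_1|\ge8^{-n})\le4\max_{j,x}\nu(E_{j,x}).\tag{5}$$

Now fix $j$ and $x$. Put $S=S_{j,x}$ and $\sigma(\eta)=\eta+\theta(\eta)e_j$. The map $\sigma$ preserves $\theta$. Since $S\tau_aS^{-1}=\tau_{a+a_jx}$, the spectral measure of $R(S)^{-t}v$ is the image of $\nu$ under $\sigma^t$. Hence, for all Borel sets $E$ and integers $t$,

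$$|\nu(\sigma^tE)-\nu(E)|\le2|t|\delta_0.\tag{6}$$

Let $E'=E_{j,x}\cap\{|\theta|\le1/(1000b)\}$. We claim that the sets $\sigma^{5bl}E'$, for $0\le l<100$, are disjoint. Otherwise $\eta$ and $\sigma^{5bl}\eta$ both lie in $E'$ for some $\eta$ and some $0<l<100$. Comparing their $j$-th coordinates gives $|5bl\,\theta|\le4b|\theta|$. But $5bl|\theta|\le1/2$, so $|5bl\,\theta|=5bl|\theta|>4b|\theta|$, a contradiction. It now follows from (6) that

$$\nu(E')\le\frac1{100}+1000b\,\delta_0 .$$

Finally, $\tau_x$ is itself a shear, so $\delta_0^2\ge\int|e^{2\pi i\theta}-1|^2d\nu\ge\int|\theta|^2d\nu$. By Markov's inequality, $\nu(E_{j,x}\setminus E')\le(1000b\,\delta_0)^2$. Taking $\delta_0=10^{-6}/b$ gives $\nu(E_{j,x})<1/80$, and (5) finishes the proof. ∎

*Proof of Lemma 9.* Put $\varepsilon=\delta_0^2/4$ and $q=\lceil n/\varepsilon\rceil$. Consider the box

$$\mathcal B=\{g\in\Gamma_n:\ |g_{ij}|\le q^{j-i}\text{ for all }i<j\}.$$

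It has $\log|\mathcal B|=O(n^3\log n)$. For $g\in\mathcal B$, right multiplication by $S_{j,x}$ changes only column $j$. It shifts the entry $(i,j)$ by $\sum_{i\le l<j}x_lg_{il}$, which depends only on the other columns and has absolute value at most $2q^{j-i-1}$. For uniform $g$, that entry leaves its range with probability at most $1/q$. Thus $gS_{j,x}\notin\mathcal B$ with probability at most $n/q\le\varepsilon$.

Let $\omega$ be the image under $\Theta$ of the uniform measure on $\mathcal B^N$, and let $U$ be its support. Taking images does not increase total variation distance, so every move $S$ satisfies

$$\sum_g\sqrt{\omega(g)\omega(gS)}\ge\sum_g\min\{\omega(g),\omega(gS)\}\ge1-\varepsilon .$$

Now let $\phi$ be given. The Gaussian kernel is positive semidefinite, so there are unit vectors $\Phi(g)$ in a complex Hilbert space $\mathcal H$ with $\langle\Phi(g),\Phi(g')\rangle=e^{-\varepsilon\|\phi(g)-\phi(g')\|^2}$. Define a unit vector $v\in\ell^2(G;\mathcal H)$ by $v(g)=\sqrt{\omega(g)}\,\Phi(g)$ on $U$ and $v=0$ elsewhere. Let $G$ act on this space by right translation, $(R(u)v)(g)=v(gu)$. Then

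$$\langle R(u)v,v\rangle=\sum_{g:\ g,\,gu\in U}\sqrt{\omega(g)\omega(gu)}\;e^{-\varepsilon\|\phi(g)-\phi(gu)\|^2}.\tag{7}$$

For a move $S$, this is at least $(1-\varepsilon)e^{-\varepsilon}\ge1-2\varepsilon$. So $\|R(S)v-v\|\le\delta_0$, and Lemma 8 applies to each factor of $\Gamma_n^N$.

Draw $\chi$ from the spectral measure of $v$ for the abelian group generated by $z_1,\dots,z_N$. Each index $a$ has $|\chi(z_a)|\ge8^{-n}$ with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$, more than half of the indices have $|\chi(z_a)|<8^{-n}$. Applying (4) to those indices gives $|\chi(h)|\le2^{-n}$. Since $n\ge3$,

$$\langle R(h)v,v\rangle=\mathbb E\cos(2\pi\chi(h))\ge0.9\cos(\pi/4)-0.1>1/2 .$$

The weights in (7) sum to at most $1$. So for $u=h$, some exponential factor exceeds $1/2$. For that $g$, we have $\|\phi(g)-\phi(gh)\|\le\varepsilon^{-1/2}=\Delta_0$. ∎

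### 6.4 Hard Mixtures

For $g\in\Gamma_n$, let $\tilde g$ be the matrix with entries $2^{i-j}g_{ij}$. The map $g\mapsto\tilde g$ is conjugation by a diagonal matrix, so it is a homomorphism. Every shear has $\|\tilde S-I\|_F^2\le\sum_{l\ge1}4^{-l}=1/3$, and $\tilde z=I+2^{-n}e_1e_{n+1}^T$.

For real upper unitriangular matrices $g,S$ of any size,

$$\mathrm{KL}\big(N(0,gSS^Tg^T)\,\|\,N(0,gg^T)\big)=\tfrac12\operatorname{tr}(SS^T-I)=\tfrac12\|S-I\|_F^2.\tag{8}$$

When $\|S-I\|_F^2\le1/3$, this forces $d_{TV}<1/2$.

*Proof of Lemma 10.* Apply Lemma 9 with $N=1$, $\Theta(g)=\tilde g$ and

$$h=\tilde z^{\,4^n}=I+2^ne_1e_{n+1}^T .$$

To $g=\begin{pmatrix}M&\mu\\0&1\end{pmatrix}\in U$ assign $F_g=N(\mu,MM^T)$, so that $\hat F_g=gg^T$. Lifting preserves KL divergence, so by (8) any sound coordinates satisfy the hypothesis of Lemma 9. The Gaussian $F_{gh}$ has covariance $MM^T$ and mean $\mu+2^nMe_1$. Its mean separation from $F_g$ is $2^n$.

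For the second family, assign $N(0,gg^T)$ to $g$. Again (8) applies, and the pair $g,gh$ has $s\ge\|h\|_{\mathrm{op}}^2\ge4^n$. ∎

*Proof of Lemma 11.* We prove the following by induction on $l=0,\dots,p$. If $\mathcal I\subseteq[K]^l$ has density greater than $2Dl/K$, then there are integers $t_a$ with $\sum|t_a|\le K^{2Kl}$ and

$$\sum_{a\in\mathcal I}t_aa^\gamma=(K!)^l\,\mathbf 1[\gamma=(D-1,\dots,D-1)]\qquad\text{for all }\gamma\in\{0,\dots,2D-2\}^l .$$

The case $l=p$ is the lemma, read entry by entry. For $l=0$, the set $\mathcal I$ is a single point and we take $t=1$.

For $l\ge1$, slice $\mathcal I$ by its last coordinate. At least $2D-1$ slices have density greater than $2D(l-1)/K$, since otherwise $\mathcal I$ would have density less than $2Dl/K$. Let $\mathcal C\subseteq[K]$ index exactly $2D-1$ of them. For $c\in\mathcal C$, let $u_c$ be the coefficient of $x^{D-1}$ in

$$K!\prod_{c'\in\mathcal C\setminus\{c\}}\frac{x-c'}{c-c'} .$$

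The denominator divides $(c-1)!\,(K-c)!$, and hence $K!$, so $u_c$ is an integer. Also

$$\sum_c|u_c|\le(2D-1)\,K!\,(K+1)^{2D-2}\le K^{2K}.$$

Lagrange interpolation of $x^e$ shows that $\sum_cu_cc^e=K!\,\mathbf 1[e=D-1]$ for $0\le e\le2D-2$. Multiplying the coefficients for slice $c$ by $u_c$ completes the induction. ∎

*Proof of Lemma 12.* Put

$$r=D^p,\qquad N=K^p,\qquad\kappa=(K!)^p,\qquad n=\lceil3Kp\log_2K\rceil .$$

Index the factors of $\Gamma_n^N$ by $a\in[K]^p$. The vectors $u_a=y(a)/\kappa$ have norm at most $1$, because $\|y(a)\|\le K^{Dp}\le\kappa$.

We work in $\mathbb R^r\oplus(\mathbb R^{n-1})^N\oplus\mathbb R^r$. Define a linear map $V_a$ from $\mathbb R^{n+1}$ to this space as follows. It sends $e_1$ to $u_a$ in the first summand, sends $e_2,\dots,e_n$ to the standard basis of the $a$-th middle summand, and sends $e_{n+1}$ to $u_a$ in the last summand. Then $\|V_a\|_{\mathrm{op}}\le1$. Define

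$$\Theta\big((g_a)_a\big)=I+\sum_aV_a(\tilde g_a-I)V_a^T .$$

The matrix $V_a^TV_b$ is diagonal, and all its diagonal entries except the first and last equal $\mathbf 1[a=b]$. A strictly upper triangular matrix has zero first column and zero last row. So for strictly upper triangular $E,E'$,

$$E\,V_a^TV_b\,E'=\mathbf 1[a=b]\,EE' .$$

It follows that $\Theta$ is a homomorphism. Its values are upper unitriangular, and every move has $\|S-I\|_F^2\le1/3$.

The element $z_a$ is the identity plus $2^{-n}u_au_a^T$ in the upper right $r\times r$ block. Multiplying matrices of this form adds their corner blocks. Let $h$ be the identity plus $\Pi$ in that block. By Lemma 11, every $\mathcal I$ with $|\mathcal I|>N/2$ gives

$$h=\prod_{a\in\mathcal I}z_a^{\,2^n\kappa t_a},\qquad\sum_a2^n\kappa|t_a|\le2^nK^{3Kp}\le4^n .$$

So (4) holds. Take $U$ from Lemma 9 and assign $N(0,gg^T)$ to $g\in U$. By (8), any sound coordinates put some pair $g,gh$ within distance $\Delta_0$.

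The relative eigenvalues of this pair are the eigenvalues of $hh^T$. After a permutation of coordinates, $h$ is a direct sum of an identity matrix and $r$ copies of $\begin{pmatrix}1&1\\0&1\end{pmatrix}$. So the eigenvalues other than $1$ are $(3\pm\sqrt5)/2$, each $r$ times. This gives $s<3$ and $f^2=8r/5$.

Finally, $N=O_p(D^p)$ and $n=O_p(D\log D)$, so $\log|U|=O_p(D^{p+4})$. ∎

### 6.5 Proof of Main Theorem

*Proof of Theorem 1.* For (a), run Algorithm 1 with $A_i=\hat F_i$ and $L=4c_0\Delta$. Let $\bar Q$ be the average of the $Q_i$, and put

$$\phi_i=2\Delta\sqrt{dQ_i/d\bar Q}\ \in L^2(\bar Q).$$

These points span a Euclidean space of dimension at most $k$, and $\|\phi_i-\phi_j\|=2\Delta\,H(Q_i,Q_j)$.

If $d_{TV}(F_i,F_j)\le1/2$, then Lemmas 4 and 6 give $H(Q_i,Q_j)\le1/(2\Delta)$. So the coordinates are sound. If (1) holds with $C$ large enough, then Lemma 4 gives one of the hypotheses of Lemma 7. Then $H(Q_i,Q_j)\ge3/4$, and so $\|\phi_i-\phi_j\|\ge\Delta$.

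For conditions 1 and 2 of (b), use Lemma 10 with the largest $n$ for which its size bound is at most $k$. This $n$ is $\Omega((\log k/\log\log k)^{1/3})$. For condition 3, fix $p$ with $p/(2p+8)>1/2-\xi$, and use Lemma 12 with $D=\lfloor(\log k/C_p)^{1/(p+4)}\rfloor$. ∎

*Proof of Corollary 2.* Repeating components if necessary, assume there are exactly $k$. By Lemmas 4 and 7, a pair at distance less than $\Delta$ in the coordinates above has

$$m^2\le2e^{70L(\log k)^{1/3}},\qquad\|\ell\|_2\le16L\sqrt{\log k}.$$

By (2), it has $\beta\le\exp(O(\Delta(\log k)^{1/3}))$, and $\beta\le16L^2\log k$ if its means agree. Since $\mathrm{ov}\ge e^{-2\beta}/2$, this gives both lower bounds on $\delta(k)$.

In the other direction, (2) gives $\mathrm{ov}\le\exp(-m^2/8-f^2/16)$. The upper bounds follow from families 1 and 3 of Theorem 1(b). ∎

*Proof of Corollary 3.* Take $\Delta=1/\varepsilon$. Correlated sampling [18] gives jointly distributed $W_i\sim Q_i$ with $\Pr[W_i\ne W_j]\le2d_{TV}(Q_i,Q_j)$ for all $i,j$. Like every coupling, it also has $\Pr[W_i\ne W_j]\ge d_{TV}(Q_i,Q_j)$. Partition the indices by the value of $W_i$. A pair with $d_{TV}(F_i,F_j)\le1/2$ is split with probability at most $2H(Q_i,Q_j)\le\varepsilon$. A pair satisfying (1) is split with probability at least $3/4$, by Lemmas 4 and 7.

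Conversely, given a random partition, let $\phi_i$ be $(2\varepsilon)^{-1/2}$ times the random basis vector that labels the part containing $i$. In $L^2$,

$$\|\phi_i-\phi_j\|^2=\Pr[i\text{ and }j\text{ are split}]/\varepsilon .$$

These coordinates are sound, so Theorem 1(b) applies. ∎

## References

[1] Arzhantseva, G., and Tessera, R. Relative expanders. *Geom. Funct. Anal.* 25 (2015).

[2] Bakshi, A., and Kothari, P. Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970 (2020).

[3] Bhatia, R. *Positive Definite Matrices*. Princeton University Press, 2007.

[4] Bourgain, J. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52 (1985).

[5] Brubaker, S. C., and Vempala, S. Isotropic PCA and affine-invariant clustering. In *Proc. of FOCS* (2008).

[6] Burger, M. Kazhdan constants for SL(3, Z). *J. Reine Angew. Math.* 413 (1991).

[7] Calvo, M., and Oller, J. M. A distance between multivariate normal distributions based in an embedding into the Siegel group. *J. Multivariate Anal.* 35 (1990).

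[8] Dasgupta, S. Learning mixtures of Gaussians. In *Proc. of FOCS* (1999).

[9] Diakonikolas, I., Hopkins, S. B., Kane, D., and Karmalkar, S. Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417 (2020).

[10] Dutta, S., Fahim, M., Haddadpour, F., Jeong, H., Cadambe, V., and Grover, P. On the optimal recovery threshold of coded matrix multiplication. *IEEE Trans. Inform. Theory* 66 (2020).

[11] El Alaoui, A., and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68 (2022).

[12] Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23 (2013).

[13] Eskenazis, A., Mendel, M., and Naor, A. Nonpositive curvature is not coarsely universal. *Invent. Math.* 217 (2019).

[14] Feragen, A., Lauze, F., and Hauberg, S. Geodesic exponential kernels: When curvature and linearity conflict. In *Proc. of CVPR* (2015).

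[15] Huber, P. J. Fisher information and spline interpolation. *Ann. Statist.* 2 (1974).

[16] Jia, H., and Vempala, S. Robustly clustering a mixture of Gaussians. Preprint, version of November 28, 2019.

[17] Karcher, H. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30 (1977).

[18] Kleinberg, J., and Tardos, É. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM* 49 (2002).

[19] Li, Z. On the validity of geodesic Matérn covariance functions on positive definite matrices. arXiv:2612.02198 (2026).

[20] Shalom, Y. Bounded generation and Kazhdan's property (T). *Publ. Math. IHÉS* 90 (1999).

[21] Sra, S. Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.* 144 (2016).
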